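\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{example}{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\cost}{cost}
\newcommand{\eps}{\epsilon}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FAC}{\mathrm{FAC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\ms}{\ensuremath{\mathrm{MSSC}}}
\newcommand{\gms}{\ensuremath{\mathrm{GMSSC}}}

\title{The Limits of Dimensionality Reduction for Online Learning of Rankings:\\ Doubly Stochastic Matrices Are Optimal}
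\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Fotakis, Lianeas, Piliouras and Skoulakis learn rankings of $n$ items online by embedding them in the doubly stochastic matrices, running gradient descent on a configuration LP, and rounding. We ask how much a different embedding can improve the regret ratio. We allow arbitrary features, arbitrary convex relaxed costs, arbitrary oblivious rounding and unlimited computation, and restrict only the dimension. We prove, unconditionally, that no relaxation of dimension $2^{o(n^{1/4})}$ has a better limiting ratio than the configuration LP. This holds for every monotone model of user behavior in which an item may be replaced by a set of substitutes. The exponent $1/4$ is optimal. For Min-Sum Set Cover, the best ratio is $4\pm o(1)$ in every dimension from $\omega(n\log n)$ to $2^{o(n^{1/4})}$, and it drops to $1+o(1)$ in dimension $2^{n^{1/4}\log^3 n}$. The same construction shows that dimension $2^{\Omega(n^{1/4})}$ is needed to beat $1-1/e$ by a constant in online maximum coverage.
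\end{abstract}

\section{Introduction}\label{sec:intro}

A service that shows its items in a list wants each user to find what she came for near the top. A standard model describes a user by a \emph{request}, a monotone rule that says which sets of items satisfy her, and charges a ranking the length of its shortest satisfying prefix. In \emph{Min-Sum Set Cover} (\ms), she is satisfied by any one item from a set of her choice. In \emph{Generalized Min-Sum Set Cover} (\gms), she needs a specified number of them. An online learner commits to a ranking before each of $T$ requests. It has \emph{regret ratio} $\alpha$ if its expected total cost is at most $\alpha$ times that of the best fixed ranking, plus $o(T)$.

\medskip\noindent\textbf{Dimensionality Reduction and Online Learning.}
Multiplicative weights has regret ratio $1$, but it works in dimension $n!$. Fotakis, Lianeas, Piliouras and Skoulakis \cite{FLPS20} reduce the dimension to $n^2$. They represent a ranking by its permutation matrix, extend the cost of each request to a convex function through a configuration LP, run Online Gradient Descent \cite{Z03}, and round each iterate without knowing the next request. They obtain ratios $28$ for \gms{} and $11.713$ for \ms, and propose the method as a general framework. It has since been applied to clustering and to Pandora's box \cite{FPS21,GT22}.

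Later work on the offline problem improved the rounding and kept the same $n^2$ assignment variables. The factor is now $4$ for \ms{} \cite{BBFT21}. For \gms{} it fell to $4.642$ \cite{BBFT21}, then to $4.509$ \cite{BZ26}, and recently to $4$ \cite{SXZ}. Any further gain must come from the embedding. A doubly stochastic matrix records where each item tends to be placed and forgets all correlations between items. One could also record pairs, triples, or any other statistics of a ranking.

\begin{question}\label{q:main}
What is the best regret ratio that a reduction to convex optimization in dimension $d$ can guarantee? Can any embedding of polynomial dimension beat the doubly stochastic matrices?
\end{question}

The NP-hardness of approximating \ms{} within $4-\eps$ \cite{FLT04} does not answer this question, because a convex set of small dimension can be hard to optimize over. For example, if all requests have at most two items, then their $O(n^2)$ costs can serve as the features. This gives ratio $1$ in dimension $O(n^2)$, although the offline problem is hard to approximate \cite{FLT04}. Question~\ref{q:main} asks whether the loss is caused by the compression itself.

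\medskip\noindent\textbf{Our Approach and Techniques.}
A relaxation sees a distribution over rankings only through the mean of its features. To prove a lower bound, we find an instance on which every ranking is expensive, and for each of its requests a distribution that is cheap for that request. All these distributions must have the same feature mean. An integrality gap of the configuration LP supplies distributions that agree on first moments. We upgrade this agreement in two steps.

The first step makes all moments up to order $k$ agree. A polynomial of degree $k$ in $N\gg k^2$ bits, whose magnitude grows at most linearly with the number of ones, is almost affine on sparse inputs after symmetrization. By duality, any mismatch in the higher moments can be repaired by rare events that occupy almost no positions in expectation.

The second step passes from moments to arbitrary features. We relabel the items at random, so that any $d$ features fixed in advance behave like polynomials of degree $O(\log d)$. The construction uses about $k^2$ positions and about $k^2$ candidate items for each position. This is the origin of the relation $n\approx\log^4 d$.

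\medskip\noindent\textbf{Our Results.}
Our main result, Theorem~\ref{t:lifting}, transfers every integrality gap of the configuration LP to all convex relaxations of dimension $2^{o(n^{1/4})}$. It applies to every class of monotone requests that is closed under replacing items by sets of substitutes. For each such class, the relaxation used in \cite{FLPS20} has the optimal limiting ratio (Corollary~\ref{c:optimal}).

For \ms{} we answer Question~\ref{q:main} for almost all dimensions, as summarized below.

\begin{center}
\begin{tabular}{llll}
\toprule
Problem & Dimension $d$ & Best ratio & Reference\\
\midrule
\ms & $d\le n$ & $\Omega(n/d)$ and $O((n/d)\log n)$ & Theorem~\ref{t:small}\\
\ms & $\omega(n\log n)\le d\le 2^{o(n^{1/4})}$ & $4\pm o(1)$ & Theorem~\ref{t:four}\\
\ms & $d\ge 2^{n^{1/4}\log^3 n}$ & $1+o(1)$ & Theorem~\ref{t:large}\\
\gms & $n^2\le d\le 2^{o(n^{1/4})}$ & $4-o(1)$ & Theorem~\ref{t:four}\\
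\bottomrule
\end{tabular}
\end{center}

The upper bounds in the first two rows adapt the rounding of \cite{BBFT21}, and the one in the last row follows from \cite{SXZ}. The lower bounds and the third row are our contribution. The third row shows that the exponent in Theorem~\ref{t:lifting} cannot be improved. We also obtain a lower bound of $\Omega(\log n)$ for submodular ranking and the threshold $1-1/e$ for maximum coverage (Corollaries~\ref{c:log} and~\ref{c:coverage}).

As with any integrality gap, these lower bounds limit what relaxing and rounding can guarantee. They are not lower bounds for arbitrary online learners.

\medskip\noindent\textbf{Related Work.}
The knapsack-cover LP \cite{BGK10} for \gms{} is known to have integrality gap $4$ \cite{SXZ}. This concerns a single relaxation. The lifting theorems of \cite{CLRS16,LRS15} concern all small linear or semidefinite programs for constraint satisfaction. They restrict the size of the program, whereas we allow any number of constraints, and any number of auxiliary variables private to a request.

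The closest notion in learning theory is the convex calibration dimension of Ramaswamy and Agarwal \cite{RA16}, who prove quadratic lower bounds for some ranking losses. They require exact consistency and allow surrogates that are not relaxations, so their results and ours are incomparable. Reductions from approximate regret to online linear optimization are studied under the name \emph{linearization} \cite{PA24,QA26}, and our lower bounds apply to them (Remark~\ref{r:linear}). Efficient online learners with ratio $4$ for \ms{} and $1-1/e$ for coverage go back to Streeter and Golovin \cite{SG08}.

Several of our tools are borrowed. The use of Markov's inequality and Chebyshev polynomials follows \cite{LN90,NS94}. Constructing distributions with equal moments by duality is standard \cite{BIVW16,WY19}. The random relabeling is a variant of Sherstov's pattern matrix method \cite{S11}, and a related passage from degree to dimension appears in \cite{KS10}. We normalize features by a barycentric spanner \cite{AK08}.

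\section{Definitions and Notation}\label{sec:prelim}

For a ranking $\pi$ of a finite item set $U$, let $\pi[t]$ be the set of its first $t$ items. A \emph{request} is a monotone function $R:2^U\to\{0,1\}$ with $R(\emptyset)=0$ and $R(U)=1$. A set $S$ \emph{satisfies} $R$ if $R(S)=1$. For a request $R$ and a distribution $D$ over requests, let
\[
\cost(\pi,R)=\min\{t: R(\pi[t])=1\},\qquad \OPT(D)=\min_\pi\E_{R\sim D}\cost(\pi,R).
\]
We identify an \ms{} request with its set of acceptable items. A \emph{user model} $\M$ specifies a nonempty set of requests on each nonempty finite item set. We write $\log$ for $\log_2$.

\begin{definition}[Substitution]
Let $R$ be a request on $[m]$, and let $W=(W_1,\dots,W_m)$ be disjoint nonempty subsets of a finite set $U$. The request $R\circ W$ on $U$ is given by $(R\circ W)(S)=R(\{i:S\cap W_i\neq\emptyset\})$. A model $\M$ is \emph{closed under substitution} if $R\in\M$ always implies $R\circ W\in\M$.
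\end{definition}

\begin{example}
\ms{} is closed under substitution. So is the model in which a user names disjoint groups of items and wants to see a given number of the groups represented. So is the model in which she wants a set of given rank in a matroid. \gms{} is not, but it contains \ms{} and so inherits its lower bounds.
\end{example}

\begin{definition}[Reduction]\label{d:reduction}
A \emph{reduction} of dimension $d$ and ratio $\alpha\ge1$ for $\M$ on $[n]$ consists of a convex set $\X\subseteq\Reals^d$, a map $\phi$ from rankings to $\X$, a convex function $f_R:\X\to\Reals$ for each request $R\in\M$, and a distribution $P_x$ over rankings for each $x\in\X$, such that
\[
f_R(\phi(\pi))\le\cost(\pi,R)\quad\text{for all }\pi,R,
\qquad
\E_{\pi\sim P_x}\cost(\pi,R)\le\alpha f_R(x)\quad\text{for all }x,R.
\]
The infimum of the ratios of such reductions is denoted by $\alpha_\M(n,d)$.
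\end{definition}

Nothing here needs to be efficiently computable. By Jensen's inequality, on the convex hull of the points $\phi(\pi)$ we have
\begin{equation}\label{eq:envelope}
f_R(x)\le \bar f_R(x):=\min\Big\{\E_{\pi\sim\mu}\cost(\pi,R)\ :\ \E_{\pi\sim\mu}\phi(\pi)=x\Big\}.
\end{equation}
The function $\bar f_R$ is convex and piecewise linear, and can replace $f_R$. Running Online Gradient Descent on these functions and playing $P_{x_t}$ in round $t$ gives regret ratio $\alpha$.

\begin{remark}\label{r:linear}
Instead of convex costs, one may require that for each $x$ and $R$ there is a vector $g$ with
\[
\E_{\pi'\sim P_x}\cost(\pi',R)-\alpha\cost(\pi,R)\le\langle g,x-\phi(\pi)\rangle\quad\text{for all }\pi.
\]
This is the form taken by linearizations \cite{PA24,QA26}. Averaging over the distribution $\mu$ in \eqref{eq:envelope} shows that $\phi$, $\bar f_R$ and $P_x$ then form a reduction of ratio $\alpha$.
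\end{remark}

A \emph{configuration} $F$ of a request $R$ assigns distinct positions to the items on which $R$ depends. We view it as a set of item--position pairs. All rankings that agree with $F$ have the same cost $C_F$.

\begin{definition}[Configuration LP]
For a doubly stochastic matrix $A$, the \emph{fractional access cost} $\FAC_R(A)$ is the minimum of $\E C_F$ over random configurations $F$ such that $\Pr[(i,j)\in F]=A_{ij}$ for every position $j$ and every item $i$ on which $R$ depends. The integrality gaps of $\M$ are
\[
\gamma_\M(m)=\sup_{A,D}\frac{\OPT(D)}{\E_{R\sim D}\FAC_R(A)},\qquad \gamma_\M=\sup_m\gamma_\M(m),
\]
where $A$ is $m\times m$ and $D$ ranges over distributions on the requests of $\M$ on $[m]$.
\end{definition}

This is the relaxation of \cite{ISZ14,FLPS20}. In \cite{FLPS20} the equality constraints are replaced by a steep penalty, in order to control the subgradients.

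\begin{lemma}\label{l:minimax}
For every model $\M$, we have $\alpha_\M(n,n^2)\le\gamma_\M(n)$.
\end{lemma}

\section{Lifting Integrality Gaps to Arbitrary Convex Relaxations}\label{sec:lifting}

\begin{theorem}\label{t:lifting}
There is an absolute constant $C$ with the following property. Let $\M$ be closed under substitution, let $m,d\ge1$, and let $0<\eps\le1/2$. If $n\ge(m/\eps)^C\log^4(d+1)$, then
\[
\alpha_\M(n,d)\ge(1-\eps)\,\gamma_\M(m).
\]
\end{theorem}

Applying the theorem for every fixed $m$ and $\eps$, and using Lemma~\ref{l:minimax} for the upper bound, we get the following.

\begin{corollary}\label{c:optimal}
If $\M$ is closed under substitution and $n^2\le d(n)\le2^{o(n^{1/4})}$, then $\lim_{n\to\infty}\alpha_\M(n,d(n))=\gamma_\M$. This includes the case $\gamma_\M=\infty$.
\end{corollary}

This section gives the construction and derives Theorem~\ref{t:lifting} from four lemmas, which are proved in Appendix~\ref{app:lifting}. Fix a distribution $D$ over requests of $\M$ on $[m]$ and a doubly stochastic matrix $A$, and put $\LP=\E_{R\sim D}\FAC_R(A)\ge1$. We assume that $1/\eps\ge4$ is an integer and show that $\alpha_\M(n,d)\ge(1-34\eps)\OPT(D)/\LP$. Rescaling $\eps$ then gives the theorem. The parameters are
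\begin{gather*}
r=\frac{m}{\eps^2},\qquad \delta=\frac{\eps}{m^2r},\qquad k=\Big\lceil\frac2\delta\ln\frac{d+1}{\delta}\Big\rceil,\qquad N=24k^2\delta^{-11},\qquad B=\delta^{-3},\qquad z=\delta^7,\\
s=BN,\qquad q=mrs,\qquad h=(1+\delta)ms,\qquad L=q/\delta^2.
\end{gather*}
All of them except $\delta$ and $z$ are integers, as is $1/\delta$, and $m^2r\le1/\delta$. One position of the original instance will correspond to about $s$ positions of the new one. We need $hq=O(k^4\delta^{-29})$ items, which is at most $n$ if $C$ is large enough.

\subsection{Building a Sparse Instance}

We first build an instance on a set $V$ of $q$ \emph{categories}. Actual items are introduced in Section~\ref{sec:hiding}. Split $V$ into pools $V_1,\dots,V_m$ of size $rs$. Consider the random request $R\circ W$, where $R\sim D$ and each $W_i$ is a uniform $r$-subset of $V_i$, all independent. Our instance is a sample of $L$ such requests. Two of them \emph{overlap} if their sets $\bigcup_iW_i$ intersect.

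\begin{lemma}\label{l:sparse}
There are requests $Q_\rho=R^\rho\circ W^\rho$, $\rho\in[L]$, of the above form, such that:
\begin{enumerate}
\item For every $S\subseteq V$, the fraction of $\rho$ with $Q_\rho(S)=0$ is at least $\Pr[(R\circ W)(S)=0]-\delta$.
\item The average of $\FAC_{R^\rho}(A)$ is at most $\LP+\eps$.
\item On average, a request overlaps at most $2\delta^{-4}$ others.
\item Every ranking of $V$ has average cost at least $(1-4\eps)s\,\OPT(D)$ on these requests.
\end{enumerate}
\end{lemma}

\subsection{Matching Higher Moments}

For a matrix $w\in\{0,1\}^{\ell\times N}$, let $|w|$ be its number of ones. For $J\subseteq[\ell]$, let $\U_J$ be the law of the matrix that has a single $1$ in each row of $J$, in independent uniform columns, and zeros elsewhere. For a distribution $\lambda$ over subsets of $[\ell]$, let $\U_\lambda=\E_{J\sim\lambda}\U_J$. The next lemma is the core of the argument. It says that once first moments agree, higher moments can be repaired using little probability and few ones.

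\begin{lemma}\label{l:moments}
Let $\lambda,\lambda'$ be distributions over subsets of $[\ell]$ that give each element the same inclusion probability. Let $\kappa\ge1$ and $N\ge4\kappa^2$. There is a signed measure $\eta$ on $\{0,1\}^{\ell\times N}$, invariant under cyclic shifts of the columns, such that $\U_{\lambda'}-\U_\lambda-\eta$ integrates every polynomial of degree at most $\kappa$ to zero, and
\[
\sum_w|\eta(w)|\,(1+|w|)\le\frac{24\,\ell^2\kappa^2}{N}.
\]
\end{lemma}

We apply the lemma to each request. An \emph{array} is a $0/1$ matrix with $N$ columns and with rows indexed by $(v,j)\in V\times[m]$. A $1$ in row $(v,j)$ is an instruction to show category $v$ in the $j$-th of $m$ consecutive phases. The \emph{block} of $\rho$ consists of the $\ell=m^2r$ rows $(v,j)$ with $v\in\bigcup_iW_i^\rho$. We define two distributions over sets of rows of this block.
\begin{itemize}
\item Under $\lambda_\rho$, each row $(v,j)$ with $v\in W_i^\rho$ is included independently with probability $A_{ij}/r$.
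\item Under $\lambda'_\rho$, draw a random configuration $F_\rho$ that attains $\FAC_{R^\rho}(A)$. For each $(i,j)\in F_\rho$, include $(v,j)$ for a uniform $v\in W_i^\rho$. For the items $i$ on which $R^\rho$ does not depend, include rows as in $\lambda_\rho$.
\end{itemize}
Their inclusion probabilities agree. Lemma~\ref{l:moments} with $\kappa=k/\delta$ gives a signed measure $\eta_\rho$ with $\sum_w|\eta_\rho(w)|(1+|w|)\le z$. Let $Z_\rho$ be the probability distribution obtained from $|\eta_\rho|/z$ by putting the missing mass on the zero matrix.

We now generate a random sequence of categories.
\begin{enumerate}
\item Draw a \emph{background} array. Independently for each row $(v,j)$ with $v\in V_i$, put a $1$ in a uniform column with probability $A_{ij}/r$.
\item Make each $\rho$ \emph{active} independently with probability $z$. In order of index, each active $\rho$ overwrites its block with an independent sample from $Z_\rho$.
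\item For each \emph{cell} $(j,c)\in[m]\times[N]$, list in a fixed order the categories $v$ whose row $(v,j)$ has a $1$ in column $c$. Truncate the list, or pad it with a fixed category, to length $(1+\delta)B$.
\item Concatenate the lists in lexicographic order of the cells.
\end{enumerate}
The result lies in $V^h$, and phase $j$ ends at position $(1+\delta)sj$. Call its law $\nu$. For any distribution $\xi$ on $V^h$, let $\tilde\xi$ be the law obtained by replacing each symbol, independently with probability $\delta$, by a uniform category.

\begin{lemma}\label{l:plant}
For each $\rho$ there is a distribution $\nu_\rho$ on $V^h$ that has the same marginal as $\nu$ on every set of at most $k$ positions. Moreover, $y\sim\tilde\nu_\rho$ can be coupled with $F_\rho$ so that the first $(1+\delta)s\,C_{F_\rho}$ symbols of $y$ satisfy $Q_\rho$, except with a probability whose average over $\rho$ is at most $7m\delta$.
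\end{lemma}

\subsection{Hiding the Instance from the Embedding}\label{sec:hiding}

Identify $V$ with $\Z_q$. After a suitable shift, agreement on $k$ positions turns into exact agreement on any $d$ given features.

\begin{lemma}\label{l:hide}
For every map $\psi:\Z_q^h\to\Reals^d$ there are a shift $\sigma\in\Z_q^h$, a point $x\in\Reals^d$ and distributions $\mu_1,\dots,\mu_L$ on $\Z_q^h$ such that $\E_{a\sim\mu_\rho}\psi(a)=x$ for every $\rho$, and such that all but at most $\delta L$ indices $\rho$ satisfy
\[
\mu_\rho(a)\ge(1-\delta)\,\tilde\nu_\rho(a+\sigma)\qquad\text{for all }a\in\Z_q^h.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lifting}]
Consider any reduction of dimension $d$ and ratio $\alpha$ on $n$ items. Name $hq$ of the items by the pairs in $[h]\times\Z_q$. For $a\in\Z_q^h$, let $\pi_a$ be the ranking that starts with $(1,a_1),\dots,(h,a_h)$, continues with the other items of the form $(1,\cdot)$, and ends with the remaining items in a fixed order. Apply Lemma~\ref{l:hide} to $\psi(a)=\phi(\pi_a)$ to get $\sigma$, $x$ and $\mu_1,\dots,\mu_L$. By convexity, $x\in\X$.

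Give item $(t,b)$ the category $b+\sigma_t$. Let $Q'_\rho$ be the request that is satisfied by a set of items exactly when their categories satisfy $Q_\rho$. It is obtained from $R^\rho$ by substitution, so it belongs to $\M$.

A ranking of the items induces a ranking of the categories by first appearance, and this does not increase any cost. By Lemma~\ref{l:sparse}, every ranking of the items has average cost at least $(1-4\eps)s\,\OPT(D)$ on the requests $Q'_\rho$. Hence so does $P_x$, in expectation.

On the other hand, the first $h$ categories in $\pi_a$ form the sequence $a+\sigma$. Draw a uniform $\rho$ and $a\sim\mu_\rho$. By Lemmas~\ref{l:plant} and~\ref{l:hide}, there is a coupling under which $\cost(\pi_a,Q'_\rho)\le(1+\delta)s\,C_{F_\rho}$, except with probability $7m\delta+2\delta\le9m\delta$. The items $(1,\cdot)$ represent all categories, so the cost never exceeds $h+q\le3mrs$. By \eqref{eq:envelope} and Lemma~\ref{l:sparse},
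\begin{align*}
\frac1L\sum_\rho f_{Q'_\rho}(x)
&\le\frac1L\sum_\rho\E_{a\sim\mu_\rho}\cost(\pi_a,Q'_\rho)\\
&\le(1+\delta)s\,(\LP+\eps)+27m^2r\delta s\ \le\ (1+30\eps)s\,\LP.
\end{align*}
The rounding guarantee now gives $(1-4\eps)\OPT(D)\le\alpha(1+30\eps)\LP$, and so $\alpha\ge(1-34\eps)\OPT(D)/\LP$.
\end{proof}

\section{Trading Dimension for Regret}\label{sec:tradeoff}

We now turn to specific models. The proofs are in Appendix~\ref{app:tradeoff}. For \ms, a constant ratio first becomes possible in nearly linear dimension.

\begin{theorem}\label{t:small}
For all $n\ge2$ and $d\ge1$,
\[
\frac{n}{2(d+1)}\le\alpha_{\ms}(n,d)\le O\Big(1+\frac{n\log n}{d}\Big).
\]
Moreover, for $0<\eps\le1$ there is a reduction of dimension $O(\eps^{-1}n\log n)$ and ratio $4(1+\eps)$.
\end{theorem}

Beyond this point, extra dimensions give no gain over a very long range.

\begin{theorem}\label{t:four}
For every $\eps>0$ there is $c>0$ such that, for all large $n$, every reduction for \ms{} or \gms{} of ratio at most $4-\eps$ has dimension at least $2^{cn^{1/4}}$. If $d\le2^{o(n^{1/4})}$, then $\alpha_{\ms}(n,d)\to4$ provided $d=\omega(n\log n)$, and $\alpha_{\gms}(n,d)\to4$ provided $d\ge n^2$.
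\end{theorem}

The range ends where Theorem~\ref{t:lifting} stops applying, up to logarithmic factors in the exponent. If we insert a few random items into a ranking, then every request much larger than $\sqrt n$ is satisfied within about $\sqrt n$ positions. So the only intersections of a request with a prefix that matter have size at most about $\sqrt n$. A polynomial of degree about $n^{1/4}$ can tell whether such an intersection is empty.

\begin{theorem}\label{t:large}
For $0<\eps\le1/2$, \ms{} has a reduction of ratio $1+\eps$, with affine costs $f_R$, whose dimension satisfies
\[
\log d=O\big((n/\eps)^{1/4}\log^{9/4}(n/\eps)\big).
\]
In particular, the exponent $1/4$ in Corollary~\ref{c:optimal} cannot be increased.
\end{theorem}

Fotakis et al.\ \cite{FLPS20} point out a computational obstacle to extending their method to the submodular requests of Azar and Gamzu \cite{AG11}. Already for a simple special case, there is an obstacle to constant regret that does not involve computation.

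\begin{corollary}\label{c:log}
Let $\M$ be the model in which a user names disjoint groups of items and wants one item from each group. For every fixed $\theta<1/4$, every reduction of dimension at most $2^{n^\theta}$ has ratio $\Omega(\log n)$.
\end{corollary}

Finally, in \emph{online maximum coverage} the learner picks a set $S$ of $h$ items, and earns $1$ if $S$ meets the requested set $R$. This is a basic case of online submodular maximization. A reduction with factor $\beta>0$ is defined as in Definition~\ref{d:reduction} with the inequalities reversed: $f_R$ is concave, $f_R(\phi(S))$ is at least the reward of $S$, and $P_x$ earns at least $\beta f_R(x)$ in expectation.

\begin{corollary}\label{c:coverage}
For every $\eps>0$ there is $c>0$ such that the following holds for all large $n$ and some $h=h(n,\eps)$. Every reduction for online maximum coverage with factor at least $1-1/e+\eps$ has dimension at least $2^{cn^{1/4}}$.
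\end{corollary}

\section{Conclusion}

For user models closed under substitution, the configuration LP over doubly stochastic matrices has the best limiting ratio among all convex relaxations of dimension $2^{o(n^{1/4})}$. For \ms, the factor $4$ is therefore forced by the dimension alone, and it disappears at dimension $2^{n^{1/4+o(1)}}$.

Three questions remain open. The first is whether the ratio for \gms{} drops below $4$ at the same exponent. The second is whether dimension $O(n)$ suffices for a constant ratio in \ms. The third is whether the lower bound extends to approximately calibrated convex surrogates that are not relaxations.

\appendix

\section{Omitted Proofs of Sections~\ref{sec:prelim} and~\ref{sec:lifting}}\label{app:lifting}

\subsection{Proof of Lemma~\ref{l:minimax}}

This is the usual duality between gaps and roundings, as in \cite{CV02}. Embed each ranking as its permutation matrix. The program defining $\FAC_R$ is feasible by the Birkhoff--von Neumann theorem. Its value is convex in $A$, is at least $1$, and equals the cost on permutation matrices.

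Fix $A$ and consider the finite zero-sum game with payoff $\cost(\pi,R)/\FAC_R(A)$. Given a mixed strategy $(u_R)$ over requests, let $D$ be the distribution proportional to $u_R/\FAC_R(A)$. The best response $\pi$ has payoff $\OPT(D)/\E_{R\sim D}\FAC_R(A)\le\gamma_\M(n)$. By the minimax theorem, some distribution $P_A$ has payoff at most $\gamma_\M(n)$ against every request. \qed

\subsection{Proof of Lemma~\ref{l:sparse}}

Draw the $L$ pairs $(R^\rho,W^\rho)$ independently. By Hoeffding's inequality, Item~1 fails for a given $S$ with probability at most $e^{-2\delta^2L}=e^{-2q}$. The same bound holds for Item~2, because $\FAC_R(A)\in[1,m]$ and $m\delta\le\eps$.

A category lies in $\bigcup_iW_i$ with probability $1/s$, so two requests overlap with probability at most $mr/s$. The average in Item~3 thus has expectation at most $Lmr/s=(mr/\delta)^2\le\delta^{-4}$, and Item~3 fails with probability at most $1/2$. Since $(2^q+1)e^{-2q}<1/2$, some sample satisfies Items~1--3.

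We show that Item~1 implies Item~4. Fix a ranking of $V$, and let $\tau$ be its cost on the random request $R\circ W$. Call a position a \emph{hit} if it holds the earliest member of some $W_i$. The order of the $m$ hits defines a ranking $\pi_W$ of $[m]$, which is independent of $R$. The number of hits up to position $\tau$ is $\cost(\pi_W,R)$, so its expectation is at least $\OPT(D)$.

Let $t_0=\eps rs=ms/\eps$ and $t\le t_0$. Condition on $R$ and on which of the first $t-1$ categories lie in $\bigcup_iW_i$. This determines whether $\tau\ge t$. The conditional probability that $t$ is a hit is at most $r/(rs-t_0)=1/((1-\eps)s)$. Hits after $t_0$ count only when $\tau>t_0$, and there are at most $m$ of them. Therefore
\[
\OPT(D)\le\frac{\E\tau}{(1-\eps)s}+m\Pr[\tau>t_0]\le\Big(\frac1{1-\eps}+\eps\Big)\frac{\E\tau}{s}\le(1+3\eps)\frac{\E\tau}{s}.
\]
The cost of a request is the number of prefixes of lengths $0,\dots,q-1$ that fail to satisfy it. By Item~1, the average cost on the sample is at least
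\[
\E\tau-\delta q\ge(1-3\eps)s\,\OPT(D)-\eps s\ge(1-4\eps)s\,\OPT(D).\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{l:moments}}

Give the real functions on $\{0,1\}^{\ell\times N}$ the norm $\max_w|p(w)|/(1+|w|)$. The dual norm of a signed measure $\eta$ is $\sum_w|\eta(w)|(1+|w|)$. By the Hahn--Banach theorem, it suffices to show that every polynomial $p$ of degree at most $\kappa$ with $|p(w)|\le1+|w|$ on $\{0,1\}^{\ell\times N}$ satisfies
\begin{equation}\label{eq:dual}
\Big|\E_{\U_{\lambda'}}p-\E_{\U_\lambda}p\Big|\le24\ell^2\kappa^2/N.
\end{equation}
Shift invariance then follows by averaging $\eta$ over the cyclic shifts, which preserve $\U_\lambda$, $\U_{\lambda'}$, the degree and the norm.

Write $\bar p(J)=\E_{\U_J}p$. Fix a nonempty $J$ and $i\notin J$. We bound the mixed difference
\[
\Delta=\bar p(J\cup\{i\})-\bar p(J)-\bar p(\{i\})+\bar p(\emptyset).
\]
For $a,b\in\{0,1\}^N$, let $w(a,b)$ be the following random matrix. Each row in $J$ is a copy of $a$, cyclically shifted by its own independent uniform offset. Row $i$ is $b$, and all other rows are zero. Taking the expectation over the offsets, put
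\[
H(a,b)=\E\big[p(w(a,b))-p(w(a,0))-p(w(0,b))+p(0)\big].
\]
This is a multilinear polynomial of degree at most $\kappa$. It vanishes when $a=0$ or $b=0$, so each of its monomials contains a variable of $a$ and a variable of $b$. The coefficient of $a_tb_u$ is its value $H(e_t,e_u)$ at a pair of unit vectors. These $N^2$ coefficients have average $\Delta$.

Let $G(\theta)$ be the expectation of $H(a,b)$ when the $2N$ bits are independent and equal $1$ with probability $\theta$. Then $G$ is a polynomial of degree at most $\kappa$ of the form $N^2\Delta\,\theta^2+(\text{higher powers})$. The bound on $p$ gives $|G(\theta)|\le4+2\ell N\theta$ on $[0,1]$. So the polynomial $g(\theta)=G(\theta)/\theta$ satisfies
\[
g(0)=0,\qquad g'(0)=N^2\Delta,\qquad |g(\theta)|\le4N+2\ell N\le6\ell N\quad\text{for }\theta\in[1/N,1].
\]
Let $M=\max_{[0,1]}|g|$. Markov's inequality for polynomials of degree at most $\kappa$ states that $|g'|\le2\kappa^2M$ on $[0,1]$. Hence $|g|\le2\kappa^2M/N\le M/2$ on $[0,1/N]$. It follows that $M\le6\ell N$, and
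\[
|\Delta|=\frac{|g'(0)|}{N^2}\le\frac{2\kappa^2M}{N^2}\le\frac{12\ell\kappa^2}{N}.
\]
Adding the elements of a set one at a time, we get, for every $J\subseteq[\ell]$,
\[
\Big|\bar p(J)-\bar p(\emptyset)-\sum_{i\in J}\big(\bar p(\{i\})-\bar p(\emptyset)\big)\Big|\le\frac{12\ell^2\kappa^2}{N}.
\]
The sum over $i\in J$ has the same expectation under $\lambda$ and $\lambda'$. This proves \eqref{eq:dual}. \qed

\subsection{Proof of Lemma~\ref{l:plant}}

\noindent\textbf{Construction.}
Let $\mathcal E_\rho$ be the event that no other request overlapping $\rho$ is active. Conditioned on $\mathcal E_\rho$, the block of $\rho$ after Step~2 is independent of the other rows, and it has law
\[
\Pi=(1-z)\,\U_{\lambda_\rho}+zZ_\rho.
\]
Define
\[
\Pi'=(1-z)\,\U_{\lambda'_\rho}+\big(zZ_\rho-(1-z)\eta_\rho\big).
\]
The second term is nonnegative, since $zZ_\rho\ge|\eta_\rho|$. It has mass $z$, since Lemma~\ref{l:moments}, applied to a constant polynomial, shows that $\eta_\rho$ has total mass zero. So $\Pi'$ is a probability distribution.

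To sample from $\nu_\rho$, we run the procedure for $\nu$ with one change. If $\mathcal E_\rho$ holds, then after Step~2 we replace the block of $\rho$ by an independent sample from $\Pi'$.

\medskip\noindent\textbf{Marginals.}
We have $\Pi'-\Pi=(1-z)(\U_{\lambda'_\rho}-\U_{\lambda_\rho}-\eta_\rho)$. Thus $\Pi$ and $\Pi'$ have the same marginal on any $\kappa$ entries. Any $k$ positions of the sequence lie in at most $k$ cells. Given the rows outside the block, their symbols depend on at most $kmr\le\kappa$ entries of the block. So $\nu$ and $\nu_\rho$ agree on these positions conditioned on $\mathcal E_\rho$. Outside $\mathcal E_\rho$ the two procedures are identical.

\medskip\noindent\textbf{Coupling.}
Draw $F_\rho$ in advance, independently of Steps~1 and~2, and use it whenever the block is sampled from the component $\U_{\lambda'_\rho}$ of $\Pi'$. By Item~3 of Lemma~\ref{l:sparse}, the probability that the block is not sampled in this way has average at most $2\delta^{-4}z+z\le\delta$ over $\rho$.

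Suppose that it is, and condition on $F_\rho$ and on the block. Each $(i,j)\in F_\rho$ has placed a category of $W_i^\rho$ in some cell $(j,c)$. This category appears in phase $j$ of $y\sim\tilde\nu_\rho$ unless one of the following happens.
\begin{enumerate}
\item Another active request writes a $1$ in column $c$. A sample from any $Z_{\rho'}$ has at most one $1$ in expectation, and its law is shift invariant. So this has probability at most $Lz/N=mrBz/\delta^2\le\delta$.
\item The first event does not happen, but the list of the cell is truncated. The block contributes at most $mr\le\delta B/2$ entries to the list, so the background outside the block must contribute more than $B+\delta B/2$. That contribution is a sum of independent Bernoulli variables with mean at most $\sum_i rs\cdot A_{ij}/(rN)=B$. By Chebyshev's inequality, the probability is at most $4/(\delta^2B)=4\delta$.
\item The symbol is replaced when passing from $\nu_\rho$ to $\tilde\nu_\rho$. This has probability at most $\delta$.
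\end{enumerate}
There are at most $m$ pairs in $F_\rho$, so the total failure probability has average at most $\delta+6m\delta\le7m\delta$. If nothing fails, the first $C_{F_\rho}$ phases meet $W_i^\rho$ for every $i$ that $F_\rho$ places in the first $C_{F_\rho}$ positions. By monotonicity they satisfy $Q_\rho$. \qed

\subsection{Proof of Lemma~\ref{l:hide}}

Let $d'\le d$ be the dimension of the affine hull of the points $\psi(a)$. Among these points choose $v_0,\dots,v_{d'}$ spanning a simplex of maximum volume. Write $\psi(a)=\sum_ib_i(a)v_i$ with $\sum_ib_i(a)=1$. Replacing $v_i$ by $\psi(a)$ multiplies the volume by $|b_i(a)|$, so $|b_i(a)|\le1$. Define
\[
e_{\rho,i}(\sigma)=\E_{y\sim\tilde\nu_\rho}b_i(y-\sigma)-\E_{y\sim\tilde\nu}b_i(y-\sigma).
\]

Let $\chi$ be a character of $\Z_q^h$ that is nontrivial on exactly $t$ coordinates. For every distribution $\xi$ we have $\E_{\tilde\xi}\chi=(1-\delta)^t\E_\xi\chi$. By Lemma~\ref{l:plant}, the difference $\E_{\tilde\nu_\rho}\chi-\E_{\tilde\nu}\chi$ is zero if $t\le k$. Otherwise its absolute value is at most $2e^{-\delta k}$. For uniform $\sigma$, Parseval's identity and the choice of $k$ give
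\[
\E_\sigma e_{\rho,i}(\sigma)^2=\sum_\chi|\hat b_i(\chi)|^2\,\Big|\E_{\tilde\nu_\rho}\chi-\E_{\tilde\nu}\chi\Big|^2\le4e^{-2\delta k}\le4\Big(\frac{\delta}{d+1}\Big)^4.
\]
Call $\rho$ \emph{good} for $\sigma$ if $|e_{\rho,i}(\sigma)|\le\delta/(d+1)$ for all $i$. By the second moment bound and a union bound over $i$, each $\rho$ fails to be good with probability at most $4\delta^2/(d+1)\le\delta$. Fix a $\sigma$ for which at most $\delta L$ indices are not good, and put
\begin{equation}\label{eq:x}
x=(1-\delta)\E_{y\sim\tilde\nu}\psi(y-\sigma)+\frac{\delta}{d'+1}\sum_iv_i.
\end{equation}
For every $\rho$ we can rewrite this as
\[
x=(1-\delta)\E_{y\sim\tilde\nu_\rho}\psi(y-\sigma)+\sum_i\Big(\frac{\delta}{d'+1}-(1-\delta)e_{\rho,i}(\sigma)\Big)v_i.
\]
The coefficients of the $v_i$ sum to $\delta$, because $\sum_ie_{\rho,i}(\sigma)=0$. If $\rho$ is good, they are nonnegative. Each $v_i$ is a value of $\psi$, so this convex combination defines the required $\mu_\rho$. For the other indices, use the distribution defined by \eqref{eq:x}. \qed

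\section{Omitted Proofs of Section~\ref{sec:tradeoff}}\label{app:tradeoff}

\subsection{Proof of Theorem~\ref{t:small}}

\noindent\textbf{Lower bound.}
Tverberg's theorem \cite{T66} states that any list of at least $(d+1)(p-1)+1$ points in $\Reals^d$ can be split into $p$ parts whose convex hulls have a common point. For each item $e$, choose a ranking $\pi_e$ that starts with $e$. Apply the theorem to the points $\phi(\pi_e)$ with $p=\lceil n/(d+1)\rceil$. We get disjoint sets of items $R_1,\dots,R_p$ and a common point $x$. By \eqref{eq:envelope}, $f_{R_i}(x)\le1$ for every $i$. Every ranking has average cost at least $(p+1)/2$ on $p$ disjoint requests, so $\alpha\ge(p+1)/2$.

\medskip\noindent\textbf{Upper bounds.}
We use a sampling version of the harmonic kernel of \cite{BBFT21}. Choose a grid of $O(\eps^{-1}\log n)$ positions that contains $1$ and $n$ and meets $[t,(1+\eps)t]$ for every $t\in[n]$. Let $\phi(\pi)_{e,g}=\mathbf 1[e\in\pi[g]]$ for items $e$ and grid points $g$. Take $\X$ to be the convex hull, with the costs $\bar f_R$ of \eqref{eq:envelope}.

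We round $x$ in stages $u=1,2,\dots$. In stage $u$, let $g$ be the largest grid point with $g\le u$, and draw two items independently from the distribution $(x_{e,g}/g)_e$. Rank the items by first appearance. Every item appears almost surely, since the distribution for $g=n$ is uniform.

Let $\mu$ attain $\bar f_R(x)$. For $\pi\sim\mu$, let $\tau$ be the least grid point that is at least $\cost(\pi,R)$. A draw in stage $u$ lands in $R$ with probability at least $\Pr[\tau\le u]/u$. By Jensen's inequality, the probability that all stages before stage $v$ miss $R$ is at most
\[
\exp\Big(-2\sum_{u<v}\frac{\Pr[\tau\le u]}{u}\Big)\le\E\exp\Big(-2\sum_{\tau\le u<v}\frac1u\Big)\le\E\min\{1,(\tau/v)^2\}.
\]
Summing over $v\ge1$, the expected number of stages needed is at most $2\E\tau$. So the expected cost is at most $4\E\tau\le4(1+\eps)\bar f_R(x)$.

For smaller dimensions, split the items into $\lceil n/b\rceil$ groups of size at most $b$, and apply this reduction to the groups with $\eps=1$. Ordering groups by first appearance does not increase any cost. Expanding a ranking of groups multiplies costs by at most $b$. This gives ratio $8b$ in dimension $O(\lceil n/b\rceil\log n)$. For $d=O(\log n)$, the trivial ratio $n$ suffices. \qed

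\subsection{Proof of Theorem~\ref{t:four}}

By Theorems~\ref{t:lifting} and~\ref{t:small} and Lemma~\ref{l:minimax}, it suffices to show that $\gamma_{\ms}\ge4$ and $\gamma_{\gms}\le4$.

\medskip\noindent\textbf{The gap for \ms{} is at least 4.}
The parameters $p,r,g$ in this proof are local. Take $p$ pools of $rg$ items each, and split the positions into $pr$ consecutive windows of length $g$. Pool $j$ owns window $j$ and $r-1$ of the windows after the $p$-th. The matrix $A$ spreads each item uniformly over the positions owned by its pool. With weight $j^{-2}$, the request is a uniform $r$-subset of pool $j$. We need not normalize the weights.

Match the items of such a request uniformly at random to the windows of their pool, and place each one uniformly in its window. This configuration has marginals $A$ and cost at most $jg$. So the weighted fractional cost is at most $gH_p$, where $H_p=\sum_{j\le p}1/j$.

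A prefix with $c_jg$ items from pool $j$ misses a random request of that pool with probability
\[
\prod_{i=0}^{r-1}\Big(1-\frac{c_jg}{rg-i}\Big)_+.
\]
As $r,g\to\infty$, this tends to $e^{-c_j}$, uniformly for $c_j\in[0,2p]$. Let $J\in[p]$ and suppose that $\sum_jc_j\le2J$. From $e^y\ge1+y$ we get
\[
j^{-2}e^{-c_j}\ge J^{-2}\big(1+2\ln(J/j)-c_j\big)\quad\text{for }j\le J,\qquad
j^{-2}e^{-c_j}\ge j^{-2}-J^{-2}c_j\quad\text{for }j>J.
\]
We sum over $j$, using $\sum_{j\le J}\ln(J/j)=J-O(\log2J)$ and $\sum_{J<j\le p}j^{-2}\ge1/(J+1)-1/p$. This gives
\[
\sum_jj^{-2}e^{-c_j}\ge\frac2J-\frac1p-O\Big(\frac{\log2J}{J^2}\Big).
\]
For each $J\in[p]$, apply this bound to the $2g$ prefixes with lengths in $[(2J-2)g,2Jg)$. Once $r$ and $g$ are large in terms of $p$, every ranking has weighted cost at least $g(4H_p-O(1))$. Letting $p\to\infty$ gives $\gamma_{\ms}\ge4$.

\medskip\noindent\textbf{The gap for \gms{} is at most 4.}
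Write a \gms{} request as a set $R$ with demand $K(R)$. The knapsack-cover LP has as variables a doubly stochastic matrix $A$ and numbers $u_{R,t}\in[0,1]$. It minimizes $\E_{R\sim D}\sum_{t=1}^nu_{R,t}$ subject to
\[
\sum_{e\in R\setminus I}\ \sum_{j<t}A_{ej}\ge(K(R)-|I|)(1-u_{R,t})\qquad\text{for all }R,\ t\text{ and }I\subseteq R.
\]
Sheng, Xu and Zhang \cite[Theorem~1.1]{SXZ} prove that $\OPT(D)$ is at most $4$ times the value of any feasible solution. Given $A$, set $u_{R,t}=\Pr[C_F\ge t]$, where $F$ attains $\FAC_R(A)$. The constraints hold for each single configuration, and hence on average. This solution has value $\E_{R\sim D}\FAC_R(A)$, so $\gamma_{\gms}\le4$. This is the only place where we use \cite{SXZ}. \qed

\subsection{Proof of Theorem~\ref{t:large}}

We assume $\eps\le1/4$ and obtain ratio $(1+2\eps)/(1-2\eps)$. Rescaling $\eps$ gives the theorem. Let $M=\lceil\sqrt{(n/\eps)\ln(n/\eps)}\rceil\ge2$. With $T_k$ the Chebyshev polynomial of degree $k$, put
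\[
p(u)=T_k\Big(\frac{M+1-2u}{M-1}\Big)\Big/\,T_k\Big(\frac{M+1}{M-1}\Big).
\]
The numerator is at most $1$ in absolute value on $[1,M]$, and the denominator is at least $\frac12(1+2/\sqrt M)^k$. So for some $k=O(\sqrt M\log(n/\eps))$ we have $p(0)=1$ and $|p(u)|\le\eps/n$ on $[1,M]$.

Let $\phi(\pi)$ list the indicators $\mathbf 1[I\subseteq\pi[t]]$ for $0\le t<n$ and $|I|\le k$, and let $\X$ be the convex hull. The dimension is at most $n(n+1)^k$, as required. For each $R$ and $t$, the value $p(|R\cap\pi[t]|)$ is a linear function of $\phi(\pi)$.

Set $\tau_R=n$ if $|R|\le M$, and $\tau_R=M$ otherwise. Consider the truncated cost
\[
c_R(\pi)=\min\{\cost(\pi,R),\tau_R\}=\sum_{t=0}^{\tau_R-1}\mathbf 1[R\cap\pi[t]=\emptyset].
\]
Every intersection in this sum has size at most $M$. Let $f_R$ be the affine function with $f_R(\phi(\pi))=\sum_{t=0}^{\tau_R-1}p(|R\cap\pi[t]|)-\eps$. Then
\begin{equation}\label{eq:sandwich}
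(1-2\eps)\,c_R(\pi)\le c_R(\pi)-2\eps\le f_R(\phi(\pi))\le c_R(\pi)\le\cost(\pi,R).
\end{equation}

To round $x$, fix any distribution $\mu$ with $\E_\mu\phi=x$ and draw $\pi\sim\mu$. After each item of $\pi$, independently with probability $\eps$, insert a uniformly random item. Rank the items by first appearance.

Condition on $\pi$. If $\cost(\pi,R)\le\tau_R$, the expected new cost is at most $(1+\eps)c_R(\pi)$. Otherwise $|R|>M$ and $c_R(\pi)=M$. The insertions after the first $M$ items all miss $R$ with probability
\[
(1-\eps|R|/n)^M\le e^{-\eps M^2/n}\le\eps/n,
\]
and in this event the cost is at most $n$. Outside this event, the cost is at most $M$ plus the number of these insertions. In both cases the expected new cost is at most $(1+\eps)c_R(\pi)+\eps\le(1+2\eps)c_R(\pi)$. Averaging over $\mu$, and using \eqref{eq:sandwich} and the fact that $f_R$ is affine, we bound the expected cost by $\frac{1+2\eps}{1-2\eps}f_R(x)$. \qed

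\subsection{Proof of Corollary~\ref{c:log}}

The model is closed under substitution. Let $m=p^2$, let all entries of $A$ equal $1/m$, and let the groups of the request form a uniform partition of $[m]$ into $p$ parts of size $p$. For a fixed request, take a uniform ranking among those whose first $p$ items represent all groups. By symmetry it has marginals $A$, so $\FAC_R(A)\le p$.

Any fixed ranking has the same expected cost on the random request as a uniform ranking has on a fixed request. Generate the uniform ranking by giving the items independent uniform arrival times in $[0,1]$. A group is unseen at time $u=1-p^{-1/p}=\Theta(\log p/p)$ with probability $1/p$, independently of the other groups. So the request is satisfied after time $u$ with probability at least $1-1/e$.

The order of the items is independent of the sorted arrival times, and the $t$-th arrival has mean $t/(m+1)$. Hence the expected cost is $m+1$ times the expected satisfaction time, which gives $\Omega(p\log p)$. Thus $\gamma_\M(p^2)=\Omega(\log p)$. Now apply Theorem~\ref{t:lifting} with $\eps=1/2$ and with $m$ a perfect square of order $n^{(1-4\theta)/(2C)}$, where we may assume $\theta>0$. \qed

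\subsection{Proof of Corollary~\ref{c:coverage}}

Run the construction of Section~\ref{sec:lifting} with $m=1$, a small accuracy parameter $\eps'$, and $d=\lfloor2^{cn^{1/4}}\rfloor$. For small enough $c$ and large $n$ we have $hq\le n$. Here $h=(1+\delta)s$, every configuration has cost $1$, and $Q_\rho$ asks for any member of a set of $r$ out of $rs$ categories.

Given a reduction of dimension $d$, apply Lemma~\ref{l:hide} to $\psi(a)=\phi(\{(1,a_1),\dots,(h,a_h)\})$. Define the requests $Q'_\rho$ as in the proof of Theorem~\ref{t:lifting}. By Lemmas~\ref{l:plant} and~\ref{l:hide} and concavity, the average of $f_{Q'_\rho}(x)$ is at least $1-9\delta$.

Any $h$ items represent at most $h$ categories. By Item~1 of Lemma~\ref{l:sparse}, their average reward is at most
\[
1-\Big(1-\frac{(1+\delta)s}{r(s-1)}\Big)^r+\delta.
\]
So this quantity is at least $\beta(1-9\delta)$. As $\eps'\to0$ we have $\delta\to0$ and $r,s\to\infty$, uniformly in $d$, and the quantity tends to $1-1/e$. For small enough $\eps'$ it follows that $\beta<1-1/e+\eps$. \qed

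\end{document}
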